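# Asymptotically optimal U(1)- and SU(d)-covariant codes for a sublinear number of adversarial errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional quantum code with a continuous transversal symmetry can correct local noise only approximately. Codes generated by Haar-random symmetric unitaries are known to do well against erasure. Here we require one decoder to handle every channel whose Kraus operators are linear combinations of $t$-site operators. For $U(1)$-covariant encodings of $k$ qubits into $n$ qubits with $kt=o(n)$, the optimal Choi and worst-case errors are $(1+o(1))\sqrt k\,t/n$ and $(1+o(1))\,kt/n$, and random codes attain both. For $SU(d)$-covariant encodings of one qudit into $n$ qudits, with $d$ fixed, $t\to\infty$ and $t=o(n)$, the optimal Choi error among isometric encoders (which require $n\equiv1 \bmod d$) is $(1+o(1))\sqrt{d^2-1}\,t/n$. Among all encoders it is only $(1+o(1))\,t/n$. This smaller value is attained by a random symmetric unitary acting on a mixed ancilla whose Young diagram is itself random.

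## I. Introduction

The Eastin–Knill theorem [1] prevents a finite-dimensional code from correcting local errors exactly while carrying a continuous group of transversal gates. Such *covariant codes* arise in fault tolerance, reference frames and holography, and their accuracy has been bounded by several methods [2–7].

Kong and Liu [8] analyzed the codes obtained by appending an ancilla and applying a Haar-random symmetric unitary. For $U(1)$, a fixed number of logical qubits and $t=o(\sqrt n)$ erasures, they proved an error of $O(\sqrt t/n)$. Later work treats several logical qudits [9], any fixed number of erasures for $SU(d)$ [10], and a constant fraction of erasures for $U(1)$, where the error still vanishes [11]. Beyond erasure, Ref. [10] proves an $O(n^{-1/2})$ bound for arbitrary noise on a fixed number of flagged sites. Ref. [12] finds the optimal entanglement-assisted $SU(d)$ code to first order in weak independent depolarizing noise.

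An exact code that corrects $2t$ erasures also corrects $t$ arbitrary errors, including superpositions of errors at different places. For approximate codes the two tasks can differ [13]. The general conversion in Ref. [14] loses a factor of at least $\binom n{2t}^{1/2}$, which makes it vacuous for errors of order $1/n$. We therefore ask: *how well does a random covariant code correct $t$ arbitrary errors, and can any covariant code do better?*

We prove the following optimal values, each up to a factor $1+o(1)$. The last two rows assume that $d$ is fixed, $t\to\infty$ and $t=o(n)$.

| Encoders | Error measure | Optimum |
|---|---|---|
| $U(1)$, $k$ qubits into $n$, $kt=o(n)$ | Choi | $\sqrt k\,t/n$ |
| $U(1)$, $k$ qubits into $n$, $kt=o(n)$ | worst case | $kt/n$ |
| $SU(d)$, one qudit into $n\equiv1\bmod d$, isometric | Choi | $\sqrt{d^2-1}\,t/n$ |
| $SU(d)$, one qudit into $n$, arbitrary | Choi | $t/n$ |

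Random symmetric unitaries attain every entry. Non-isometric encoders can also help in the absence of symmetry [15]. Here they gain a factor that is unbounded in $d$.

The growth in $t$ is linear because a $t$-site channel can apply a degree-$t$ polynomial of the total charge. It can thus perform amplitude estimation [16] on the charge, whereas erasure only samples it. Bernstein's inequality shows that nothing is stronger, as in the polynomial method for approximate counting [17].

For $SU(d)$ there are $d^2-1$ charges. An isometric code sits at one known point of charge space, and a polynomial can be maximally steep there in all directions at once. On average over an open region, however, the sum of the squared slopes obeys the same bound as a single one. A mixed ancilla spreads the code over such a region.

Section II gives the background. Sections III and IV treat $U(1)$ and $SU(d)$, each presenting the codes, their performance and the matching limits. Section V discusses consequences and open problems. The appendices contain the technical proofs.

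## II. Preliminaries

### A. Approximate correction of adversarial errors

The physical system is $A=(\mathbb C^d)^{\otimes n}$, and $t\ge1$ throughout. An operator has *weight $t$* if it is a linear combination of operators that each act on at most $t$ sites. It may also act on auxiliary registers.

A *weight-$t$ channel* is a trace-preserving channel with Kraus operators of weight $t$ [13, 14]. Its Stinespring isometry is
$$W=\sum_u\sigma_u\otimes|e_u\rangle,\qquad \sum_u\|e_u\|^2=1, \tag{1}$$
where $\sigma_u$ ranges over generalized Pauli operators on at most $t$ sites. The normalization follows by taking the trace of $W^\dagger W=I$.

Let $L$ be the logical system and $R$ a reference. Suppose that encoding, noise and decoding map a pure input $\psi=|\psi\rangle\langle\psi|$ on $RL$ to a state with purification $\xi$. The purified distance between input and output is then $\epsilon(\psi)=\|(1-\psi)\xi\|$. With $\phi$ maximally entangled, define
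$$\epsilon_{\rm Choi}=\min_{\mathcal D}\max_{W}\epsilon(\phi),\qquad \epsilon_{\rm worst}=\min_{\mathcal D}\max_{W,\psi}\epsilon(\psi).$$
Here $\mathcal D$ ranges over decoders and $W$ over weight-$t$ channels. Every input is $(X_R\otimes I)|\phi\rangle$ with $\|X\|^2\le\dim L$, so
$$\epsilon_{\rm Choi}\le\epsilon_{\rm worst}\le\sqrt{\dim L}\;\epsilon_{\rm Choi}. \tag{2}$$

### B. Covariant codes

An encoding channel $\mathcal E$ is covariant if $\mathcal E(g_L\rho g_L^\dagger)=g_A\mathcal E(\rho)g_A^\dagger$ for every group element $g$. We use the representations of Ref. [8]. For $U(1)$ the generator is the Hamming weight, on $k$ logical and on $n$ physical qubits. For $SU(d)$ we have $g_L=g$ and $g_A=g^{\otimes n}$.

The encoder need not be isometric. Any register that purifies it is discarded, so neither the noise nor the decoder acts on that register. The noise may depend on the full description of the encoder and decoder.

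### C. Polynomial inequalities

We use three known facts.

- **Bernstein's inequality** [18]. If $f(s)=\sum_\omega f_\omega e^{i\omega s}$ is a finite sum with coefficients in a normed space and real frequencies $|\omega|\le\omega_0$, then $\sup\|f'\|\le\omega_0\sup\|f\|$.
- **Grigoriev–Blekherman positivity** [19, 20]. Let $f$ be a real polynomial of degree at most $t\le n/2$ on $\{0,1\}^n$. The average of $f^2$ over strings of Hamming weight $z$ is a polynomial in $z$ of degree at most $2t$. This polynomial is nonnegative for all real $z\in[t,n-t]$.
- **Matrix Fejér–Riesz theorem** [21]. A positive semidefinite matrix-valued trigonometric polynomial of degree at most $2t$ equals $Y(\varphi)^\dagger Y(\varphi)$ for some $Y(\varphi)=\sum_{|j|\le t}Y_je^{ij\varphi}$.

We write $\mathrm T_\ell$ and $\mathrm U_\ell$ for the Chebyshev polynomials. They satisfy $\mathrm T_\ell^2+(1-x^2)\mathrm U_{\ell-1}^2=1$.

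**Lemma 1.** If $K$ has weight $t$ and $H$ is a one-site Hermitian operator, then $[\sum_jH^{(j)},K]$ has weight $t$ and norm at most $\sqrt2\,t\|H\|_2\|K\|$.

*Proof.* The commutator does not enlarge supports. Conjugating $K$ by $\exp(is\sum_jH^{(j)})$ gives a function of $s$ with constant norm. Its frequencies are at most $t$ times the spectral width of $H$, and that width is at most $\sqrt2\|H\|_2$. Apply Bernstein's inequality. ∎

### D. Typical and average codes

Let $A=\bigoplus_j\mathcal L_j\otimes\mathcal R_j$ and $U=\bigoplus_jI\otimes U_j$, with independent Haar-random $U_j$. The next lemma replaces the partial decoupling step of Ref. [8]. A similar Gram matrix argument is used for codes without symmetry in Ref. [22].

**Lemma 2.** Let $t=o(n)$, and let $V_0:\mathcal K\to A$ be an isometry with $\dim\mathcal K=e^{o(n)}$. Assume its range lies in sectors with $\dim\mathcal R_j\ge r=e^{\Omega(n)}$. Put $V=UV_0$, and let $\bar V:\mathcal K\to A\otimes B$ be an isometry such that
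$$\bar V^\dagger(M\otimes I)\bar V=\mathbb E\,V^\dagger MV\quad\text{for all }M. \tag{3}$$
With probability $1-e^{-\Omega(n)}$, there is an isometry $\Theta:A\to A\otimes B$ with $\|\Theta WV-W\bar V\|\le e^{-\Omega(n)}$ for all weight-$t$ channels $W$.

*Proof.* Put $X=\sum_u\sigma_uV\otimes\langle u|$, and define $\bar X$ in the same way from $\bar V$. The matrix $X^\dagger X$ has size $e^{o(n)}$ and mean $\bar X^\dagger\bar X$. Its entries are $2$-Lipschitz in the relevant $U_j$, for the Hilbert–Schmidt metric.

A real $2$-Lipschitz function of independent Haar unitaries of size at least $r$ deviates from its mean by $\delta$ with probability at most $2e^{-\Omega(r\delta^2)}$ [23, Thm. 5.17]. Taking $\delta=r^{-1/4}$ and a union bound gives $\|X^\dagger X-\bar X^\dagger\bar X\|\le e^{-\Omega(n)}$.

Write $X=Y|X|$ and $\bar X=\bar Y|\bar X|$ with isometries $Y,\bar Y$, and choose $\Theta$ with $\Theta Y=\bar Y$. Then
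$$\|\Theta X-\bar X\|=\big\||X|-|\bar X|\big\|\le\|X^\dagger X-\bar X^\dagger\bar X\|^{1/2}.$$
Finally, $WV$ is obtained by applying $X$ to $\sum_u|u\rangle|e_u\rangle$, which is a unit vector by (1). The same holds for $W\bar V$ and $\bar X$. ∎

The decoder may begin by applying $\Theta$. It therefore suffices to decode the *average code* $\bar V$, with $B$ available and free of noise.

## III. U(1) symmetry

### A. Random U(1)-covariant codes

The $(n,k;\alpha)$ random code of Ref. [8] appends to $k$ logical qubits a pure state of Hamming weight $\alpha$. It then applies a Haar-random weight-conserving unitary. Its average code is
$$\bar V|x\rangle=|x\rangle\otimes|\Psi_{\alpha+|x|}\rangle,$$
where $\Psi_w$ purifies the maximally mixed state on the weight-$w$ subspace of $A$. The purifier and the first factor together form $B$.

### B. Performance against adversarial errors

**Theorem 1.** Let $k,t=o(n)$ and $\alpha/n\to a\in(0,1)$, and put $\Delta=\sqrt{(\alpha-t)(n-\alpha-k-t)}$. With probability $1-e^{-\Omega(n)}$, the $(n,k;\alpha)$ random code satisfies
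$$\epsilon_{\rm Choi}\le\frac{\sqrt k\,t}{2\Delta}+e^{-\Omega(n)},\qquad \epsilon_{\rm worst}\le\frac{kt}{2\Delta}+e^{-\Omega(n)}.$$

*Proof.* The Gram matrix $G(w)_{uv}=\langle\Psi_w|\sigma_u^\dagger\sigma_v|\Psi_w\rangle$ is a polynomial in $w$ of degree at most $2t$. For $K=\sum_uc_u\sigma_u$, the number $c^\dagger G(w)c$ is the average, over $n$-bit strings $x$ of weight $w$, of
$$\sum_{y\in\{0,1\}^n}|\langle x\oplus y|K|x\rangle|^2 .$$
Each amplitude has degree at most $t$ in $x$. Grigoriev–Blekherman positivity therefore gives $G(z)\ge0$ for all real $z\in[t,n-t]$.

Substitute $z=n/2-(n/2-t)\cos\varphi_z$, and factor $G=Y^\dagger Y$ by the Fejér–Riesz theorem. Controlled on the logical register, with $w=\alpha+|x|$, the decoder applies
$$\sigma_u|\Psi_w\rangle\mapsto Y(\varphi_w)|u\rangle .$$
This map preserves inner products and does not depend on the noise. Encoding, noise and decoding together act as
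$$|x\rangle\mapsto|x\rangle\otimes y(\varphi_{\alpha+|x|}),\qquad y(\varphi)=\sum_uY(\varphi)|u\rangle\otimes|e_u\rangle .$$

The polynomial $\sum_{uv}G(z)_{uv}\langle e_u|e_v\rangle$ equals $1$ at $z=0,\dots,n$, and hence identically. Thus $\|y\|\equiv1$, and Bernstein's inequality gives $\|y'\|\le t$. On $[\alpha,\alpha+k]$ we also have
$$d\varphi_z/dz=[(z-t)(n-t-z)]^{-1/2}\le1/\Delta .$$
Therefore
$$\|y(\varphi_{\alpha+|x|})-y(\varphi_{\alpha+k/2})\|\le\frac t\Delta\,\big||x|-k/2\big| .$$
The error is thus at most $t/\Delta$ times the root mean square of $|x|-k/2$ in the input. This root mean square is $\sqrt k/2$ for $\phi$ and never exceeds $k/2$. Lemma 2 finishes the proof. ∎

### C. Fundamental limits and comparison with erasure

The next lemma is stated for qudits so that it also applies to $SU(d)$. Let $Z$ be a one-site Hermitian operator with eigenvalues $\pm1$, and put $Q=\sum_j(1-Z^{(j)})/2$. Suppose $\mathcal E$ is covariant for generators $Q_L$ and $Q$, where $Q_L$ has spectrum in $\{0,\dots,k\}$. Its Kraus operators can then be chosen to shift the charge by definite integers $\alpha$.

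Take an input $\psi$ of the form $\sum_x\sqrt{p_x}|x\rangle|x\rangle$ in a charge eigenbasis. Let $\pi_q$ be the law of the logical charge and $K_q(\alpha)$ the conditional law of the shift.

**Lemma 3.** Fix $\delta>0$, and put $\Gamma(s)=[(1+2\delta)^2-s^2]^{-1}$ and $s_w=1-2w/n$. Let $kt=o(n)$. For any decoder, the largest error $\epsilon$ on $\psi$ over weight-$t$ channels satisfies
$$\epsilon^2\ge\sum_{q,q'}\pi_q\pi_{q'}\Big(1-\sum_\alpha\sqrt{K_q(\alpha)K_{q'}(\alpha)}\Big), \tag{4}$$
$$\epsilon^2\ge(2-o(1))\frac{t^2}{n^2}\sum_{q,q',\alpha}\pi_q\pi_{q'}(q-q')^2K_q(\alpha)\,\Gamma(s_{q+\alpha}). \tag{5}$$

*Proof.* For $b\in[-\delta,\delta]$, put $\mathsf s=\frac1n\sum_jZ^{(j)}$ and $\mathsf x=(\mathsf s+b)/(1+2\delta)$. Expanding $(1-\mathsf x)(1+\mathsf x)$ gives a nonnegative combination of the identity and
$$1\pm\mathsf s=\frac1{2n}\sum_j(1\pm Z^{(j)})^2,\qquad 1-\mathsf s^2=\frac1n\sum_j(Z^{(j)}-\mathsf s)^2 .$$
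So $1-\mathsf x^2=\sum_iC_i^2$ with Hermitian $C_i$ of weight one. The Kraus operators $\mathrm T_t(\mathsf x)$ and $C_i\mathrm U_{t-1}(\mathsf x)$ therefore define a weight-$t$ channel.

Let the bit $y$ record whether the first Kraus operator occurred. At charge $w$, its law is
$$p(\cdot|w)=(\cos^2t\varphi_w,\ \sin^2t\varphi_w),\qquad \cos\varphi_w=\frac{s_w+b}{1+2\delta}.$$
Put $F_b(w,w')=\sum_y\sqrt{p(y|w)p(y|w')}$, and set $F_b=0$ if an argument lies outside $[0,n]$.

The purified output has overlap at least $\sqrt{1-\epsilon^2}$ with some unit vector $|\psi\rangle|\zeta\rangle$. Measure $q$ on $R$ and $(\alpha,y)$ on the discarded registers. In $|\psi\rangle|\zeta\rangle$ these two outcomes are independent. Monotonicity of fidelity and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
1-\epsilon^2&\le\sum_{\alpha,y}\Big(\sum_q\pi_q\sqrt{K_q(\alpha)\,p(y|q+\alpha)}\Big)^2\\
&=\sum_{q,q',\alpha}\pi_q\pi_{q'}\sqrt{K_q(\alpha)K_{q'}(\alpha)}\,F_b(q+\alpha,q'+\alpha).
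\end{aligned}
$$
Using $F_b\le1$ proves (4). Using $\sqrt{K_qK_{q'}}\le(K_q+K_{q'})/2$ instead gives
$$\epsilon^2\ge\sum_{q,q',\alpha}\pi_q\pi_{q'}K_q(\alpha)\,[1-F_b(q+\alpha,q'+\alpha)].$$

We average this over uniform $b$. Let $w,w'\in[0,n]$ with $|w-w'|\le k$. Unless $t\varphi$ crosses a multiple of $\pi/2$ between $w$ and $w'$,
$$1-F_b=1-\cos t(\varphi_w-\varphi_{w'})=(2+o(1))\frac{t^2(w-w')^2}{n^2}\,\Gamma(s_w+b).$$
The exceptional values of $b$ have total length at most $(2t+1)2k/n=o(1)$. On $[-1-\delta,1+\delta]$, the function $\Gamma$ is convex and lies between positive constants. Jensen's inequality now gives (5). Terms with $w'\notin[0,n]$ satisfy the required bound trivially. ∎

**Theorem 2.** If $kt=o(n)$, every $U(1)$-covariant encoding of $k$ qubits into $n$ qubits satisfies
$$\epsilon_{\rm Choi}\ge(1-o(1))\frac{\sqrt k\,t}n,\qquad \epsilon_{\rm worst}\ge(1-o(1))\frac{kt}n .$$

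*Proof.* Use $\Gamma\ge(1+2\delta)^{-2}$ in (5), and let $\delta\to0$ after $n\to\infty$. This gives $\epsilon^2\ge(4-o(1))\operatorname{Var}_\pi(q)\,t^2/n^2$. The variance is $k/4$ for $\phi$. It is $k^2/4$ when $\pi$ is uniform on $\{0,k\}$. ∎

Theorems 1 and 2 match at $a=1/2$. For fixed $k$ and $t=o(\sqrt n)$, the same code has Choi error at most $(1+o(1))\sqrt{2tk}/(2n)$ against $2t$ erasures [8]. In this range, $t$ errors are worse than $2t$ erasures by a factor of at least $(1-o(1))\sqrt{2t}$.

## IV. SU(d) symmetry

From now on $d\ge2$ is fixed. Let $\{\tau_a\}$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian $d\times d$ matrices.

### A. Random SU(d)-covariant codes

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes(n-1)}=\bigoplus_\lambda\mathcal L_\lambda\otimes\mathcal R_\lambda$, where $\mathcal L_\lambda$ is an irreducible representation of $U(d)$ of dimension $l_\lambda$. The $(n;\lambda)$ code of Ref. [8] appends
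$$\rho_\lambda=\frac{I}{l_\lambda}\otimes|\psi_\lambda\rangle\langle\psi_\lambda|$$
and applies a unitary that commutes with every $g^{\otimes n}$. We allow $\lambda$ to be random too.

**Definition.** For a distribution $\mu$ on Young diagrams, the *$(n;\mu)$ random code* appends $\sum_\lambda\mu_\lambda\rho_\lambda$ and applies a Haar-random $SU(d)$-symmetric unitary. Let
$$\Lambda_\eta=\Big\{\lambda:\sum_i(\lambda_i/n-1/d)^2\le\eta^2\Big\},$$
and let $\mu^\eta$ be the distribution on $\Lambda_\eta$ with $\mu^\eta_\lambda\propto l_\lambda^2$.

The ancilla is invariant, so these codes are covariant. The weights $l_\lambda^2$ are those of the de Finetti state of Ref. [24].

The center of $SU(d)$ forces $n\equiv1\bmod d$ for any isometric covariant encoder. For such $n$, the rectangular diagram with $d$ rows has $l_\lambda=1$ and gives an isometric code.

### B. Performance against adversarial errors

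**Theorem 3.** There are $C,\eta_0>0$, depending only on $d$, with the following property. Fix $0<\eta\le\eta_0$, and let $t\to\infty$ with $t=o(n)$. With probability $1-e^{-\Omega(n)}$, the $(n;\mu)$ random code satisfies:

(a) $\epsilon_{\rm Choi}\le(\sqrt{d^2-1}+C\eta+o(1))\,t/n$, if $\mu$ is supported on $\Lambda_\eta$;

(b) $\epsilon_{\rm Choi}\le(1+C\eta+o(1))\,t/n$, if $\mu=\mu^\eta$.

We first describe the average code and state three lemmas.

**The average code.** Give each qudit a noiseless $d$-dimensional partner, so that a site is $\mathbb C^D$ with $D=d^2$. Let $\mathrm{Sym}^n$ be the symmetric subspace of $n$ sites. Its creation operators are $a_{ii'}^\dagger$, where $i$ refers to the qudit and $i'$ to the partner. With $R'\cong\mathbb C^d$, define
$$\mathsf a^\dagger=\sum_{i,i'}|i'\rangle_{R'}\langle i|_L\otimes a^\dagger_{ii'}:\quad L\otimes\mathrm{Sym}^{n-1}\to R'\otimes\mathrm{Sym}^n .$$

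Recall that $\mathrm{Sym}^{n-1}=\bigoplus_\lambda\mathcal L_\lambda\otimes\mathcal L'_\lambda$, where the partners carry $\mathcal L'_\lambda\cong\mathcal L_\lambda$. The operator $\mathsf a\mathsf a^\dagger$ equals $d$ plus the sum of the swaps of $L$ with the $n-1$ qudits. By the Jucys–Murphy formula, its eigenvalues in sector $\lambda$ are among the numbers $\lambda_i+d+1-i>0$.

Take $\mathcal K=L\otimes\bigoplus_{\lambda\in\Lambda_\eta}\mathcal L_\lambda$, and let $V_0$ append $\psi_\lambda$. Let $\bar V$ instead append a purified maximally mixed state of $\mathcal L'_\lambda$ and then apply the isometry $\mathsf a^\dagger(\mathsf a\mathsf a^\dagger)^{-1/2}$.

Both maps intertwine the action of $U(d)$ on $\mathcal K$ with $g^{\otimes n}$. Hence $\bar V^\dagger M\bar V=V_0^\dagger MV_0$ for $M$ in the span of the $g^{\otimes n}$, that is, for all permutation-invariant $M$. The range of $\bar V$ is symmetric, and the Haar twirl equals the permutation twirl [8]. This proves (3). The dimension conditions of Lemma 2 follow from the hook formulas.

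For the Choi input, the average code produces the vector
$$\Omega=(d\,\mathsf m')^{-1/2}\,\Xi,\qquad \Xi=\frac1{\sqrt n}\sum_{i,i'}|ii'\rangle_{RR'}\,a_{ii'}^\dagger|\omega\rangle,\qquad \mathsf m'=\frac{\mathsf a^\dagger\mathsf a}{n}. \tag{6}$$
Here $\omega$ purifies the state $\bigoplus_\lambda\mu_\lambda I/l_\lambda^2$ on $\mathrm{Sym}^{n-1}$. The purifying register $P$ is never used by the decoder.

**Collective observables.** Let $\{H_b\}$ be an orthonormal Hermitian basis of the $D\times D$ matrices, and put
$$\mathsf m_b=\frac1n\sum_j\bar H_b^{(j)},\qquad \mathsf m=\sum_b(H_b)_{RR'}\otimes\mathsf m_b .$$
On $\mathrm{Sym}^n$ we have $\mathsf m=\frac1n\sum_{\beta,\gamma}|\beta\rangle\langle\gamma|\otimes a_\beta^\dagger a_\gamma$. Consequently, on this subspace,
$$\operatorname{Tr}_R\mathsf m=\mathsf m',\qquad \mathsf m^2=\tfrac{n-1+D}n\,\mathsf m,\qquad \mathsf m\,\Xi=\tfrac{n-1+D}n\,\Xi . \tag{7}$$

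The $\mathsf m_b$ nearly commute, so $\mathsf m$ behaves like a classical Hermitian matrix $m=\sum_bm_bH_b$. Write $\simeq$ for equality up to $O(1/n)$ in norm.

**Lemma 4.** There is a linear, adjoint-preserving map $f\mapsto\hat f$ from smooth matrix-valued functions of $m$ to operators. For fixed functions, $\|\hat f\|=O(1)$ and the following hold.

1. $\hat1\simeq1$, $\hat m_b\simeq\mathsf m_b$, and $\hat f\hat g\simeq\widehat{fg}$.
2. If $f$ and $\mathsf F\simeq\hat f$ are Hermitian and $h$ is smooth, then $h(\mathsf F)\simeq\widehat{h(f)}$.
3. $\|\hat f\|\le\sup\|f\|+o(1)$.
4. Suppose $K$ has weight $t$ and norm $O(1)$, and does not act on the matrix indices of $f$. Then $[\hat f,K]=\sum_b[\mathsf m_b,K]\,\widehat{\partial_bf}+O(t^2/n^2)$.
5. If $f$ vanishes on pure states, then $\hat f\simeq0$ on $\mathrm{Sym}^n$.

The proof is in Appendix A.

Let $\mathcal O$ be the set of maximally entangled pure states on $RR'$. For $m$ near $\mathcal O$, write the top eigenvector of $m$ as $(I\otimes M)|\phi\rangle$. Let $g_m$ be the unitary polar factor of $M$. With $J\cong\mathbb C^D$, put
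$$|\phi_m\rangle=(I\otimes g_m)|\phi\rangle,\qquad S(m)=g_m^\dagger\otimes|\phi_m\rangle_J:\ R'\to L\otimes J .$$
The projector $\phi_m$ and the isometry $S(m)$ do not depend on the phase of the eigenvector. They are smooth near $\mathcal O$, and we extend them arbitrarily to smooth functions of all $m$.

Put $m'=\operatorname{Tr}_Rm$, and let $\mathcal Z$ be the set of pure states with $\|m'-I/d\|_2\le3\eta$. This set lies within $O(\eta)$ of $\mathcal O$. For a weight-$t$ channel $W$, put $B_b=\frac nt[\mathsf m_b,W]$. The next two lemmas are proved in Appendix B.

**Lemma 5.** Let $\mu$ be supported on $\Lambda_\eta$. If $f(m)|\phi_m\rangle=0$ for all $m\in\mathcal Z$, then $\hat f\,\Omega\simeq0$.

**Lemma 6.** If $\mu=\mu^\eta$ and $t\to\infty$, then $\sum_b\|B_b\Omega\|^2\le2+O(\eta)+o(1)$, uniformly in $W$.

*Proof of Theorem 3.* All estimates are uniform in $W$, and the constants in $O(\eta)$ depend only on $d$.

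Write $\hat S=\mathsf S|\hat S|$ with $\mathsf S$ an isometry, and use $\mathsf S$ as the decoder. Like the decoders of Refs. [2, 4, 7], it reads off a reference frame and undoes the corresponding rotation. Put $f=(1-\phi_{RL})S$. Since $|1-x|\le|1-x^2|$ for $x\ge0$, the error satisfies
$$\epsilon\le\|\hat fW\Omega\|+\|(1-\hat S^\dagger\hat S)W\Omega\| .$$

The function $1-S^\dagger S$ and its derivatives vanish on $\mathcal Z$. By Lemmas 4 and 5, the second term is $O(1/n+t^2/n^2)=o(t/n)$. Since $f|\phi_m\rangle=0$ near $\mathcal O$, the same lemmas give
$$\frac nt\,\epsilon\le\Big\|\sum_bB_b\,\widehat{\partial_bf}\,\Omega\Big\|+o(1).$$

By Lemma 1, each $B_b$ is bounded and has weight $t$. By Lemma 4, it therefore commutes with any fixed $\hat g$ up to $o(1)$. Lemma 5 gives $\Omega\simeq\widehat{\phi_m}\,\Omega$. Inserting this, moving the $B_b$ to the left, and using Lemma 5 again, we obtain
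$$\frac{n^2}{t^2}\,\epsilon^2\le\sum_{b,c}\langle\Omega|B_b^\dagger B_c\,\hat G_{bc}|\Omega\rangle+o(1), \tag{8}$$
where, near $\mathcal O$,
$$G_{bc}=\langle\phi_m|\partial_bf^\dagger\,\partial_cf|\phi_m\rangle=\langle\partial_b\phi_m|(1-\phi_m)|\partial_c\phi_m\rangle .$$
The second equality follows by differentiating $f|\phi_m\rangle=0$ and using $f^\dagger f=1-\phi_m$.

We now compute $G$ on $\mathcal O$. By symmetry it suffices to consider $m=\phi$. Put $|\phi_a\rangle=\sqrt d\,(I\otimes\tau_a)|\phi\rangle$. To first order in $X$, the top eigenvector of $\phi+X$ is $|\phi\rangle+\sum_az_a|\phi_a\rangle$, with $z_a=\langle\phi_a|X|\phi\rangle$. Taking the polar factor replaces $z_a$ by $i\operatorname{Im}z_a$, and
$$\operatorname{Im}z_a=\tfrac1{\sqrt2}\operatorname{Tr}(XY_a),\qquad Y_a=\tfrac i{\sqrt2}\big(|\phi_a\rangle\langle\phi|-|\phi\rangle\langle\phi_a|\big).$$
The $Y_a$ are orthonormal. So at every point of $\mathcal O$, the matrix $G$ is one half of a real orthogonal projection of rank $d^2-1$.

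Choose finitely many smooth real functions $\vartheta_j$ with $\sum_j\vartheta_j^2\le1$ everywhere and with equality on $\mathcal Z$. Choose each to be supported within $O(\eta)$ of a point $m_j\in\mathcal O$. By Lemmas 4 and 5, replacing $G$ by $\sum_j\vartheta_j^2G(m_j)$ changes (8) by $O(\eta)+o(1)$. Writing $B(Y)=\sum_b\operatorname{Tr}(YH_b)B_b$, we get
$$\frac{n^2}{t^2}\,\epsilon^2\le\frac12\sum_j\sum_{a=1}^{d^2-1}\|B(Y_{j,a})\,\hat\vartheta_j\Omega\|^2+O(\eta)+o(1), \tag{9}$$
where $\{Y_{j,a}\}_a$ is orthonormal for each $j$.

For (a), Lemma 1 gives $\|B(Y_{j,a})\|^2\le2$, and $\sum_j\|\hat\vartheta_j\Omega\|^2\to1$. So the main term of (9) is at most $d^2-1+o(1)$.

For (b), extend each $\{Y_{j,a}\}_a$ to a full orthonormal basis. The main term is then at most $\frac12\sum_b\|B_b\Omega\|^2+o(1)$. By Lemma 6 this is at most $1+O(\eta)+o(1)$.

Lemma 2 transfers both bounds to the random code. ∎

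### C. Fundamental limits for isometric and general encoders

**Theorem 4.** Fix $d$, let $t=o(n)$, and consider an $SU(d)$-covariant encoding of one qudit into $n$ qudits.

(a) It satisfies $\epsilon_{\rm Choi}\ge(1-o(1))\,t/n$.

(b) If it is isometric and $t\to\infty$, then $\epsilon_{\rm Choi}\ge(1-o(1))\sqrt{d^2-1}\,t/n$.

*Proof.* Part (b) is proved in Appendix C.

For (a), global phases act trivially on channels, so the encoder is $U(d)$-covariant. Apply Lemma 3 with $Z=I-2|1\rangle\langle1|$, $Q_L=|1\rangle\langle1|$ and input $\phi$. Then $\pi_1=1/d$. The state $\mathcal E(I/d)$ is invariant, so $s_{q+\alpha}$ has mean $1-2/d$.

We may assume $\epsilon\le t/n=o(1)$. By (4), $K_0$ and $K_1$ are then $o(1)$ apart in total variation. Hence the conditional mean of $s_{q+\alpha}$ is $1-2/d+o(1)$ for both values of $q$. Jensen's inequality in (5) gives
$$\epsilon^2\ge(4-o(1))\frac{t^2}{n^2}\,\pi_0\pi_1\,\Gamma(1-2/d).$$
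Finally, $\Gamma(1-2/d)\to1/(4\pi_0\pi_1)$ as $\delta\to0$. ∎

For every $\eta$, the rectangular diagram lies in $\Lambda_\eta$ once $n$ is large. Theorem 3(a) therefore matches Theorem 4(b). Letting $\eta\to0$ sufficiently slowly in Theorem 3(b) matches Theorem 4(a). This proves the last two rows of the table in Section I.

## V. Discussion and outlook

In the regimes considered, random symmetric unitaries give asymptotically optimal codes against adversarial errors. For $SU(d)$ the best ancilla is mixed. Its entropy is only $O(\log n)$, and the decoder is never told which state was drawn.

For fixed $k$ and $d$, no covariant code of either type has vanishing error when $t$ is a constant fraction of $n$. Indeed, suppose the error $\epsilon_n$ tended to zero. The code would do at least as well for $t'=\lceil2n\epsilon_n\rceil+1=o(n)$, contradicting Theorem 2 or 4(a). In contrast, a $U(1)$-covariant logical qubit tolerates a constant fraction of erasures with vanishing error [11].

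Several questions remain open. For $SU(d)$, the optimal worst-case error is determined here only up to the factor $\sqrt d$ in (2), and the sharp constants require $t\to\infty$. We have not found the exact optimum at constant $t/n$. We also make no claim that the encoders or decoders are efficient.

## Appendix A: Functions of collective observables

We prove Lemma 4 using the Weyl functional calculus [25]. Let $F(m)=\int e^{ik\cdot m}\tilde F(dk)$, where the measure $|\tilde F|$ has finite moments of all orders. Put
$$\mathrm{Op}(F)=\int\tilde F(dk)\otimes e^{ik\cdot\mathsf m},\qquad k\cdot\mathsf m=\sum_bk_b\mathsf m_b .$$
We have $\|[\mathsf m_b,\mathsf m_c]\|\le2/n$, and $\|e^{iX}e^{iY}-e^{i(X+Y)}\|\le\frac12\|[X,Y]\|$ for Hermitian $X,Y$. Hence $\mathrm{Op}(F)\mathrm{Op}(F')\simeq\mathrm{Op}(FF')$. On functions of a single coordinate, $\mathrm{Op}$ is the ordinary functional calculus.

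Let $c$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Since $\|\mathsf m_b\|\le1$, we have $\mathrm{Op}(\prod_bc(m_b))\simeq1$. Up to $\simeq$, the operator $\mathrm{Op}(F)$ therefore depends only on the restriction of $F$ to the cube $[-2,2]^{D^2}$. Fix a real $\chi\in C_c^\infty$ equal to $1$ on this cube, and set $\hat f=\mathrm{Op}(\chi f)$. Property 1 follows, with constants controlled by finitely many derivatives of the functions.

For property 2 we may assume that $h$ has compact support. By property 1, the derivative in $s$ of $e^{-is\mathsf F}\widehat{e^{isf}}$ has norm at most $\mathrm{poly}(|s|)/n$. So the same kind of bound holds for $\widehat{e^{isf}}-e^{is\mathsf F}$. Integrate this against the Fourier transform of $h$.

For property 3, take $r>\sup\|f\|$ and $g=(r^2-f^\dagger f)^{1/2}$. Then $\hat f^\dagger\hat f+\hat g^2\simeq r^2$.

For property 4, put $X=k\cdot\mathsf m$. Two applications of Lemma 1 give $\|[X,[X,K]]\|=O(|k|^2t^2/n^2)$. Taylor's formula for $e^{iX}Ke^{-iX}$ then yields
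$$[e^{iX},K]=i[X,K]e^{iX}+O(|k|^2t^2/n^2).$$
Integrate this against the Fourier transform of $\chi f$.

For property 5, note that the pure states are the common zeros of $\operatorname{Tr}m-1$ and the entries of $m^2-m$. At a pure state $\psi$, the differential of $m^2-m$ is $X\mapsto\psi X\psi-(1-\psi)X(1-\psi)$. Its kernel is exactly the tangent space to the pure states. Hadamard's lemma and a partition of unity give $f=\sum_if_ip_i$, where the $f_i$ are smooth and the $p_i$ are the polynomials just listed. By (7) and $\operatorname{Tr}_{RR'}\mathsf m=1$, each $\hat p_i\simeq0$ on $\mathrm{Sym}^n$. ∎

## Appendix B: The average state in the SU(d) case

We use the standard fact that the quadratic Casimir of $U(N)$ equals $\sum_i\nu_i(\nu_i+N+1-2i)$ on the representation of highest weight $\nu$.

### 1. Proof of Lemma 5

The spectrum of $\mathsf a\mathsf a^\dagger$ shows that, for large $n$, the vector $\Xi$ is supported on eigenvalues of $\mathsf m'$ within $2\eta$ of $1/d$.

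The operator $\mathsf c=\operatorname{Tr}_{R'}(\mathsf m'-I/d)^2$ equals $n^{-2}$ times the Casimir of the partners, minus $1/d$. The partner diagrams in $\Xi$ arise by adding one box to some $\lambda\in\Lambda_\eta$. So $\Xi$ is supported where $0\le\mathsf c\le4\eta^2$.

Choose a smooth $h$ with $h(x)=(d\,x)^{-1/2}$ for $|x-1/d|\le3\eta$. Choose a smooth $h_1$ equal to $1$ on $[0,4\eta^2]$ and to $0$ above $9\eta^2$. By (6) and (7),
$$\Omega\simeq h(\mathsf m')\,h_1(\mathsf c)\,\mathsf m\,\Xi .$$
Lemma 4 now gives $\hat f\,\Omega\simeq\hat F\,\Xi$, where
$$F(m)=f(m)\,h(m')\,h_1(\|m'-I/d\|_2^2)\,m .$$
For $m=|\psi\rangle\langle\psi|\in\mathcal Z$ we have $h(m')|\psi\rangle=|\phi_m\rangle$ up to a phase, so $F(m)=0$. On all other pure states $h_1$ vanishes. Property 5 of Lemma 4 finishes the proof. ∎

### 2. Proof of Lemma 6

Take $P$ to be the conjugate space of $\mathrm{Sym}^{n-1}$, and let $\Phi$ be maximally entangled between the two. For $\mu=\mu^\eta$ we may take $\omega=\Pi\Phi/\|\Pi\Phi\|$, where $\Pi$ projects $P$ onto the diagrams in $\Lambda_\eta$.

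Let $\Xi_0$ be the vector $\Xi$ with $\Phi$ in place of $\omega$. Let $U(D)$ act on the sites by the defining representation, and on $RR'$ and $P$ by the conjugate representations. Then $\Xi_0$ is invariant. It is thus annihilated by the total generators
$$\mathsf J_b=n\mathsf m_b-(H_b)_{RR'}+\mathsf J_b^P .$$

Let $\mathsf c_P$ be $n^{-2}$ times the $U(d)$ Casimir on $P$, minus $1/d$. It is quadratic in the bounded operators $\mathsf J_b^P/n$. In sector $\lambda$ it equals $\sum_i(\lambda_i/n-1/d)^2+O(1/n)$.

Let $\mathsf p$ be a fixed polynomial of degree $\ell$ in $\mathsf c_P$, and put $T=t+2\ell$. Under conjugation, $W\mathsf p$ transforms in irreducible representations that occur in $(\mathbb C^D\otimes\overline{\mathbb C^D})^{\otimes T}$. The same then holds for the vector $W\mathsf p\,\Xi_0$. The positive and negative parts of these highest weights each have size at most $T$. The Casimir formula gives
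$$\sum_b\|\mathsf J_bW\mathsf p\,\Xi_0\|^2\le2T(T+D-1)\,\|\mathsf p\,\Xi_0\|^2 .$$
On the other hand,
$$\mathsf J_bW\mathsf p\,\Xi_0=tB_b\mathsf p\,\Xi_0+W[\mathsf J_b^P,\mathsf p]\,\Xi_0,$$
and the last term is $O(1)$. Since $t\to\infty$,
$$\sum_b\|B_b\mathsf p\,\Xi_0\|^2\le2\|\mathsf p\,\Xi_0\|^2+o(1). \tag{10}$$

The marginal of $\Xi_0$ on $P$ is proportional to the identity, so $\lambda$ has weight proportional to $l_\lambda^2$. By Weyl's dimension formula, $\lambda/n$ converges in law to the density proportional to $\prod_{i<j}(p_i-p_j)^2$ on the ordered simplex. The ball defining $\Lambda_\eta$ has positive mass under this law, and its boundary has mass zero.

Hence $\|\Pi\Phi\|$ stays bounded below, and $\limsup_n\|(\mathsf p-\Pi)\Xi_0\|$ can be made arbitrarily small by the choice of polynomial. Since the $B_b$ are bounded, (10) yields $\sum_b\|B_b\Xi\|^2\le2+o(1)$. Finally, $\|\Omega-\Xi\|=O(\eta)$ by (6) and the spectral bound on $\mathsf m'$. ∎

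## Appendix C: The lower bound for isometric encoders

### 1. A polynomial that is steep in every direction

Write a qudit state as $\rho=I/d+\sum_ax_a\tau_a$. Let $\mathcal X$ be the set of allowed vectors $x$. It lies in the unit ball.

**Lemma 7.** For each $\delta\in(0,1)$, there are $s\ge1$ and a polynomial map $v:\mathbb R^{d^2-1}\to\mathbb R^{d^2-1}$ of degree at most $s$ such that
$$\max_{\mathcal X}|v|<1,\qquad v(x)=\kappa x+O(|x|^2),\qquad \kappa\ge(1-\delta)\sqrt d\,s .$$

*Proof.* For $d=2$ take $v(x)=(1-\delta)\sqrt2\,x$. Now let $d\ge3$, and identify vectors with traceless Hermitian matrices.

We first approximate plane waves. Let $H$ be traceless with simple spectrum and $r=\|H\|_2/\sqrt d\le1$. Write its eigenvalues as $rh_j$, and let $p_j$ be the diagonal entries of $\rho$ in its eigenbasis. Put
$$e_{s,H}(x)=\frac12\sum_{\varepsilon\in\{\pm1\}^d}\Big(\sum_j\frac{1+ih_j}{\sqrt d}\,\varepsilon_j\sqrt{p_j}\Big)^{2\lfloor rs\rfloor}.$$
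Only even powers of each $\sqrt{p_j}$ survive, so this is a polynomial of degree at most $s$.

The vectors $\mathbf 1/\sqrt d$ and $h/\sqrt d$ are orthonormal. Each bracket therefore has modulus at most $1$ on $\mathcal X$, so $|e_{s,H}|\le2^{d-1}$ there. At $x=0$ the modulus equals $1$ only if $\varepsilon\in\operatorname{span}(\mathbf1,h)$. Since $h$ takes at least three values, this forces $\varepsilon=\pm\mathbf1$. For $\varepsilon=\mathbf 1$, the bracket is $1+\frac i2\sum_jh_jp_j+O(|x|^2)$. Hence
$$e_{s,H}(y/s)\to e^{i\operatorname{Tr}Hy}\qquad(s\to\infty).$$
For $y$ in a compact complex set, every bracket has modulus at most $1+O(1/s)$. These functions are thus bounded there, uniformly in $H$ and large $s$.

Next put $\kappa_0=(1-\delta)\sqrt d$ and
$$w(y)=\gamma(y)\,\frac y{|y|}\sin(\kappa_0|y|),$$
where $\gamma$ is the Fourier transform of a smooth radial probability density on the ball of radius $\delta\sqrt d$. Then $w$ is a Schwartz function with $|w|\le1$. By the Paley–Wiener–Schwartz theorem, its Fourier transform $\tilde w$ is supported in $\|H\|_2\le\sqrt d$. Define
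$$w_s=\operatorname{Re}\int\tilde w(H)\,e_{s,H}\,dH .$$
This polynomial is bounded on $\mathcal X$ by a constant $C_0$ independent of $s$. By dominated convergence and Vitali's theorem, $w_s(y/s)\to w(y)$ locally uniformly, together with derivatives. The map $w_s$ is $SU(d)$-equivariant, so Schur's lemma gives
$$w_s(x)=(\kappa_0+o(1))\,s\,x+O(|x|^2).$$

Finally, take an odd $\ell=\delta s+O(1)$ and multiply $w_s$ by the polynomial $\pm\mathrm T_\ell(|x|)/(\ell|x|)$. Choose the sign so that this factor equals $1$ at the origin. On $\mathcal X$ its modulus is at most $\min\{1,1/(\ell|x|)\}$.

The product has norm at most $1$ for $|x|\ge C_0/\ell$. For $|x|\le C_0/\ell$ it has norm at most $1+o(1)$, by local uniform convergence. Its degree is at most $(1+\delta)s+O(1)$. Multiply it by $1-\delta$ and take $s$ large. Since $\delta$ was arbitrary, the lemma follows. ∎

### 2. Proof of Theorem 4(b)

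Fix $\delta$, and take $v,s,\kappa$ from Lemma 7. Substitute $\mathsf x_a=\frac1n\sum_j\tau_a^{(j)}$ into $v$, symmetrizing each monomial, to obtain Hermitian operators $\mathsf v_a$. With an auxiliary register $E_0$, put
$$\mathsf A=\sum_a\big(|a\rangle\langle0|+|0\rangle\langle a|\big)_{E_0}\otimes\mathsf v_a .$$
This operator has weight $s$. We first show that $1-\mathsf A^2$ is a sum of squares of bounded weight.

For an operator $X$ on $E_0$ and $s$ sites, let $[X]_n$ be its average over all placements on $s$ distinct sites out of $n$. Expanding the products gives $\mathsf A=[X+X_n]_n$ with $X,X_n$ Hermitian. Here $\|X_n\|=O(1/n)$, the operator $X$ is fixed, and
$$\|\operatorname{Tr}_{\rm sites}(X\rho^{\otimes s})\|=|v(x)| .$$

We use the de Finetti theorem with an auxiliary system [26]. It states that if a state on $E_0$ and $N$ qudits is invariant under permutations of the qudits, then its marginal on $E_0$ and $s$ qudits is within $O(d^2s/N)$ in trace norm of a mixture of states $\xi\otimes\rho^{\otimes s}$. Hence
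$$\|[X]_N\|\le\max_{\mathcal X}|v|+O(1/N)<1$$
for some fixed $N\ge s$.

For large $n$, the operator $\mathsf A$ is therefore an average, over $N$-element sets $I$ of sites, of Hermitian contractions $\mathsf A_I$ supported on $I$ and $E_0$. Thus
$$1-\mathsf A^2=\mathbb E_I(1-\mathsf A_I^2)+\mathbb E_I(\mathsf A_I-\mathsf A)^2=\sum_j\mathsf C_j^2,$$
with Hermitian $\mathsf C_j$ of weight $N$.

Put $\ell=\lfloor(t-N)/s\rfloor$ and $p(x)=\mathrm T_\ell(x)+i(1-x^2)\mathrm U_{\ell-1}(x)$. For real $x$,
$$1-|p(x)|^2=x^2(1-x^2)\,\mathrm U_{\ell-1}(x)^2 .$$
Prepare $E_0$ in $|0\rangle$, apply the Kraus operators $p(\mathsf A)$ and $\mathsf C_j\mathsf A\,\mathrm U_{\ell-1}(\mathsf A)$, and discard $E_0$. The result is a trace-preserving channel of weight $\ell s+N\le t$.

Let $V$ be the encoder. Since $SU(d)$ has no nontrivial characters, covariance gives $g^{\otimes n}V=Vg$, and so $\mathsf x_aV=V\tau_a/n$. On the code space, $\mathsf v_a$ therefore acts as $\kappa\tau_a/n+O(n^{-2})$. Also $p(x)=i^\ell e^{-i\ell\arcsin x}+O(x^2)$, uniformly in $\ell$. With $\theta=\ell\kappa/n\to0$, this gives
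$$p(\mathsf A)\,(|0\rangle\otimes V)=i^\ell\Big(|0\rangle\otimes V-i\theta\sum_a|a\rangle\otimes V\tau_a\Big)+o(\theta).$$

Let $\mathsf R$ be the composition of $V$ with a Stinespring isometry of any decoder. Keeping only the branch $p(\mathsf A)$ of the noise, we obtain
$$\epsilon+o(\theta)\ge\Big(\|(1-\phi)\mathsf R|\phi\rangle\|^2+\theta^2\sum_a\|(1-\phi)\mathsf R\tau_a|\phi\rangle\|^2\Big)^{1/2}.$$
We may assume $\epsilon=O(\theta)$. The first term then forces $\mathsf R=I\otimes|\zeta\rangle+o(1)$ for some unit vector $\zeta$. Each term of the sum therefore tends to $1/d$, and
$$\epsilon\ge(1-o(1))\,\theta\sqrt{\frac{d^2-1}d}\ge(1-\delta-o(1))\sqrt{d^2-1}\,\frac tn .$$
The last step uses $t\to\infty$. Letting $\delta\to0$ completes the proof. ∎

## References

[1] B. Eastin and E. Knill, Phys. Rev. Lett. 102, 110502 (2009).

[2] P. Hayden, S. Nezami, S. Popescu and G. Salton, PRX Quantum 2, 010326 (2021).

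[3] P. Faist, S. Nezami, V. V. Albert, G. Salton, F. Pastawski, P. Hayden and J. Preskill, Phys. Rev. X 10, 041018 (2020).

[4] M. P. Woods and Á. M. Alhambra, Quantum 4, 245 (2020).

[5] A. Kubica and R. Demkowicz-Dobrzański, Phys. Rev. Lett. 126, 150503 (2021).

[6] S. Zhou, Z.-W. Liu and L. Jiang, Quantum 5, 521 (2021).

[7] Y. Yang, Y. Mo, J. M. Renes, G. Chiribella and M. P. Woods, arXiv:2007.09154.

[8] L. Kong and Z.-W. Liu, PRX Quantum 3, 020314 (2022), arXiv:2112.01498.

[9] Z. Li, H. Zheng, Y. Wang, L. Jiang, Z.-W. Liu and J. Liu, arXiv:2309.16556.

[10] M. Elovenkova, H.-Y. Hu and S. F. Yelin, arXiv:2607.07607.

[11] J. Sheng, arXiv:2608.04953.

[12] R. Niwa, S. Yoshida and M. Murao, arXiv:2608.26061.

[13] C. Crépeau, D. Gottesman and A. Smith, *Approximate quantum error-correcting codes and secret sharing schemes*, EUROCRYPT 2005.

[14] D. Elimelech, V. V. Albert and A. Barg, arXiv:2607.22995.

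[15] B. Li and L. Jiang, arXiv:2609.00778.

[16] G. Brassard, P. Høyer, M. Mosca and A. Tapp, arXiv:quant-ph/0005055.

[17] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM 48, 778 (2001); A. Nayak and F. Wu, STOC 1999.

[18] R. P. Boas, *Entire Functions* (Academic Press, 1954), Ch. 11.

[19] D. Grigoriev, Comput. Complexity 10, 139 (2001).

[20] T. Lee, A. Prakash, R. de Wolf and H. Yuen, *On the sum-of-squares degree of symmetric quadratic functions*, CCC 2016 (includes a proof of Blekherman's theorem).

[21] M. Rosenblum, J. Math. Anal. Appl. 23, 139 (1968).

[22] F. Ma, X. Tan and J. Wright, *Haar random codes attain the quantum Hamming bound, approximately*, preprint (2025).

[23] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).

[24] M. Christandl, R. König and R. Renner, Phys. Rev. Lett. 102, 020504 (2009).

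[25] R. F. V. Anderson, J. Funct. Anal. 4, 240 (1969).

[26] M. Christandl, R. König, G. Mitchison and R. Renner, Commun. Math. Phys. 273, 473 (2007).
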